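\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\ee}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\GRO}{\mathrm{GRO}}
\newcommand{\GROW}{\mathrm{GROW}}
\newcommand{\REGROW}{\mathrm{REGROW}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\seq}{\mathrm{seq}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal multi-round e-values for testing a bounded mean\\ against a composite alternative}
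\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arnold and Clerico (2026) solved three (RE)GROW problems for the mean of a bounded random variable observed once. We treat all three for $n$ observations, under both the i.i.d.\ null and the conditional-mean null. For one-sided and two-sided alternatives we find a REGROW e-variable for every $n$: it is a mixture of constant bets whose prior achieves the capacity of a binomial channel. When the alternative fixes the mean, the two nulls behave differently. The minimax regret is $\frac12\log(n/\log n)+c_1+o(1)$ under the conditional-mean null and $\frac14\log n+c_2+o(1)$ under the i.i.d.\ null, and we determine both constants. In particular, for i.i.d.\ data every betting strategy has asymptotically at least twice the optimal worst-case regret. GROW e-variables are obtained for every $n$ in all three problems.
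\end{abstract}

Keywords: \emph{e-variable; relative growth rate; bounded mean; universal portfolio; channel capacity.}

\section{Introduction}

An \emph{e-variable} is a non-negative statistic with mean at most one under every law in the null hypothesis, so that a large observed value counts as evidence against the null; see \citet{ramdas2025}. Against a single alternative, the usual choice is the e-variable with the largest expected logarithm, called \emph{growth-rate optimal} or GRO \citep{grunwald2024,larsson2025}. For a composite alternative, \citet{grunwald2024} proposed two criteria. GROW maximises the smallest expected logarithm. REGROW minimises the largest \emph{regret}, that is, the largest shortfall from the GRO benchmark.

\citet{arnold2026} computed the optimal e-variables under both criteria for the mean of a bounded random variable. They considered (a) an alternative with a given mean, (b) a one-sided alternative and (c) a two-sided alternative. Their theorem concerns one observation, and they leave the multi-round problem open, asking in particular whether mixtures of constant bets are relevant to it.

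Several results bear on this question. Universal portfolios have regret at most $\frac12\log n+O(1)$ on every sequence, and binary sequences are the worst case for this pathwise regret \citep{cover1996,ordentlich1998,orabona2024}. Such strategies therefore attain the best first-order growth rate under each alternative \citep{waudby2025}. \citet{ram2026} give a general dual formula for the (RE)GROW value over bounded e-variables, as a minimum over finitely additive measures. \citet{clerico2025} shows that betting strategies form a complete class for the conditional-mean null but not for the i.i.d.\ null. For exponential families, \citet{hao2024} find gaps of order $\log n$ between conditional and sequential e-variables. To our knowledge, the $n$-round REGROW value has not been determined in any of the problems (a)--(c).

\textbf{Main contribution.} We extend the theorem of \citet{arnold2026} to $n$ observations. In (b) and (c) the solution is exact for every $n$, and a mixture of constant bets is optimal among all e-variables. Problem (a) is harder. There we determine the REGROW value up to $o(1)$ under each null and construct e-variables that attain it. Both values improve on the universal-portfolio bound by an unbounded amount, and under the i.i.d.\ null even the leading coefficient is halved.

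The exact results rest on a data-processing argument that reduces every alternative to a Bernoulli one. For (a), we use the known alternative mean in two ways: as a control variate that shifts the bets, and as a weight that discounts samples with an implausible average. A family of three-point alternatives gives matching lower bounds.

\textbf{Notation and definitions.} Observations $X_1,\dots,X_n$ lie in $[0,1]$; any other bounded interval reduces to this one by an affine map. For a measure $P$ and a function $f\ge0$, we write $fP$ for the measure with density $f$ with respect to $P$. We denote by $B_\theta$ the law $\Ber(\theta)^n$, and set $B_\nu=\int B_\theta\dd\nu(\theta)$ for a prior $\nu$. The binary relative entropy is $\kl$. The variable $N$ is standard normal, independent of everything else, with density $\varphi$. We set $\E[\log E]=-\infty$ when the negative part is not integrable.

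\section{Preliminaries}

Fix $0<\mu_0<\mu_1<1$. The statement that the mean equals $\mu_0$ has two standard $n$-round versions:
\[
\calP^\iid=\{P^n\mid \E_P[X]=\mu_0\},\qquad
\calP^\seq=\{\mathbb P\mid \E_{\mathbb P}[X_i\mid X_1,\dots,X_{i-1}]=\mu_0\text{ for all }i\}.
\]
Their one-sided versions have $\le\mu_0$ in place of $=\mu_0$. Under the alternative, the observations are i.i.d.\ from some $Q$ in a class $\calQ$.

We parametrise the coin-betting e-variables by $\theta\in[0,1]$:
\[
Z_\theta(x)=\theta\frac{x}{\mu_0}+(1-\theta)\frac{1-x}{1-\mu_0}=1+\frac{\theta-\mu_0}{\mu_0(1-\mu_0)}(x-\mu_0).
\]
A \emph{betting strategy} is a product $\prod_i Z_{\theta_i}(X_i)$ in which $\theta_i$ depends only on $X_1,\dots,X_{i-1}$. It is an e-variable for $\calP^\seq$, and hence for $\calP^\iid$. Examples are the constant bets and their mixtures,
\[
W_\theta=\prod_{i=1}^nZ_\theta(X_i),\qquad W_\nu=\int W_\theta\dd\nu(\theta).
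\]
If only values $\theta\ge\mu_0$ are used, these are also valid for the one-sided nulls.

Let $\theta_Q$ maximise $\E_Q[\log Z_\theta]$, and let $\GRO(Q)$ be the maximum. In every problem below, the largest value of $\E_{Q^n}[\log E]$ over all e-variables is $n\,\GRO(Q)$, by Lemma~\ref{lem:proj}. The regret of $E$ is thus $r_n(E,Q)=n\,\GRO(Q)-\E_{Q^n}[\log E]$, and
\[
\GROW_n=\sup_E\inf_{Q\in\calQ}\E_{Q^n}[\log E],\qquad
R_n=-\REGROW_n=\inf_E\sup_{Q\in\calQ}r_n(E,Q),
\]
where $E$ ranges over all e-variables for the null. We write $R_n^\iid$ and $R_n^\seq$ when the null matters.

For compact $\Theta\subseteq[0,1]$, the capacity of the binomial channel with inputs in $\Theta$ is
\begin{equation}\label{eq:cap}
C_n(\Theta)=\max_{\nu}\int\KL(B_\theta\|B_\nu)\dd\nu(\theta)=\min_{B}\max_{\theta\in\Theta}\KL(B_\theta\|B).
\end{equation}
Here $\nu$ ranges over priors on $\Theta$ and $B$ over laws on $\{0,1\}^n$. The second equality is the redundancy--capacity theorem, which also states that $B=B_\nu$ attains the minimum whenever $\nu$ attains the maximum \citep{kemperman1974,haussler1997}. We call such a $\nu$ a \emph{capacity prior}.

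\begin{example}[Two observations]
Test $\mu_0=1/2$ against all other means. The single-round REGROW e-variable is the constant $1$, whose worst-case regret over two rounds is $\log4$. For $n=2$, the capacity prior on $[0,1]$ has masses $15/34$, $2/17$, $15/34$ at $0$, $1/2$, $1$, and the capacity is $\log(17/8)$ \citep{zieder2024}. The corresponding mixture is
\[
W_\nu=1+\tfrac{15}{17}(2X_1-1)(2X_2-1).
\]
Theorem~\ref{thm:main} shows that its regret is at most $\log(17/8)$ under every law on $[0,1]$, and that no e-variable has a better guarantee.
\end{example}

\section{(RE)GROW optimal e-variables for $n$ bounded observations}

Two constants enter the result. The first is explicit. Let
\[
s=\frac{\mu_1-\mu_0}{1-\mu_0},\qquad b=\mu_0(1-s),\qquad a=\frac{\sqrt{b^2+8b\mu_1}-b}{2},\qquad
\Gamma=\frac1s\Big(1-\frac ba\Big)\sqrt{(1-\mu_1)(\mu_1-a)}.
\]
Differentiation shows that $a$ maximises this last expression over $[b,\mu_1]$, and $b<a<\mu_1$. For example, $\mu_0=1/2$ and $\mu_1=3/4$ give $a=1/2$ and $\Gamma=1/4$. The second constant is universal:
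\begin{equation}\label{eq:Lambda}
\Lambda=\sup_\rho\int_0^\infty \frac{G_\rho(t)}{\sqrt t}\dd t,\qquad G_\rho(t)=\exp\E\big[\log(\varphi*\rho)(t+N)\big],
\end{equation}
where $\rho$ ranges over probability measures on $\R$. It satisfies $1/2<\Lambda<1.07$.

\begin{theorem}\label{thm:main}
Let $0<\mu_0<\mu_1<1$. Statements that do not name a null hold for both its i.i.d.\ and its sequential version, and for every $n\geq1$ unless a limit is taken.
\begin{enumerate}[(a)]
\item Test mean $\mu_0$ against $\calQ=\{Q\mid\E_Q[X]=\mu_1\}$. Then $W_{\mu_1}$ is GROW, with $\GROW_n=n\,\kl(\mu_1,\mu_0)$. As $n\to\infty$,
\begin{align}
R_n^\seq&=\frac12\log\frac{n}{e\log n}+\log\Gamma+o(1),\label{eq:seq}\\
R_n^\iid&=\frac14\log n+\frac12\log\Gamma+\log\Lambda+o(1).\label{eq:iid}
\end{align}
\item Test mean at most $\mu_0$ against $\calQ=\{Q\mid\E_Q[X]>\mu_1\}$, and let $\Theta=[\mu_1,1]$. Then $W_{\mu_1}$ is GROW, with the same value as in (a). For any capacity prior $\nu$ on $\Theta$, the mixture $W_\nu$ is REGROW, and $R_n=C_n(\Theta)$.
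\item Let $0\le\delta<\min\{\mu_0,1-\mu_0\}$. Test mean $\mu_0$ against $\calQ=\{Q\mid|\E_Q[X]-\mu_0|>\delta\}$, and let $\Theta=\{\theta\in[0,1]\mid|\theta-\mu_0|\ge\delta\}$. If $\nu^\circ$ minimises $\KL(B_\nu\|B_{\mu_0})$ over priors on $\Theta$, then $W_{\nu^\circ}$ is GROW, and $\GROW_n$ equals this minimum. For any capacity prior $\nu$ on $\Theta$, the mixture $W_\nu$ is REGROW, and $R_n=C_n(\Theta)$.
\end{enumerate}
In (b) and (c), as $n\to\infty$,
\begin{equation}\label{eq:jeff}
R_n=\frac12\log\frac n{2\pi e}+\log\int_\Theta\frac{\dd\theta}{\sqrt{\theta(1-\theta)}}+o(1).
\end{equation}
\end{theorem}

\noindent\emph{Proof sketch.} Every $Q$ can be written as $Z_{\theta_Q}P$ for some $P$ with mean $\mu_0$. The family $(Z_\theta P)_\theta$ is the image of the Bernoulli family under a Markov kernel. Data processing then bounds the regret of a mixture under $Q$ by its regret under $\Ber(\theta_Q)$. This settles (b) and (c), where that Bernoulli law belongs to the alternative.

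In (a), the only Bernoulli alternative is $\Ber(\mu_1)$. Write $\ee=1-\theta_Q$. For a betting strategy, the errors $X_i-\mu_1$ help to locate $\theta_Q$, and they save regret of order at least $\ee\log n$. Only $\ee=O(1/\log n)$ remains difficult, and about $\sqrt{n/\log n}$ bets can be distinguished in that range. Under the i.i.d.\ null we may also discount samples whose average is far from $\mu_1$. Each null law then has to pay only for bets in a window of width $n^{-1/2}$. The costliest window lies next to $\theta=1$ and contains about $n^{1/4}$ distinguishable bets. Complete proofs are in the Supplement. \hfill$\square$

\begin{remark}
For $n=1$, parts (b) and (c) return the e-variables of \citet{arnold2026}. In (b) we get $Z_\theta$ with $\kl(\mu_1,\theta)=\kl(1,\theta)$, and in (c) we get $Z_{1/2}$. Two features of their part (c) do not persist. The REGROW value depends on $\delta$ for large $n$, by \eqref{eq:jeff}. Also $\GROW_n>0$ as soon as $n\ge2$ and $\delta>0$, since $B_\nu=B_{\mu_0}$ would force $\int(\theta-\mu_0)^2\dd\nu=0$.
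\end{remark}

\begin{remark}
Every betting strategy is valid for $\calP^\seq$. Hence in (a), with an i.i.d.\ null, its worst-case regret exceeds the optimum by at least $\frac14\log n-\frac12\log\log n-O(1)$. In (b) and (c), betting loses nothing at any $n$. The case $\mu_1<\mu_0$ follows by the reflection $x\mapsto1-x$.
\end{remark}

The proof also identifies the hardest alternatives. In (b) and (c) they are Bernoulli laws, weighted by the capacity prior. In (a) with one observation, \citet{arnold2026} found them to be $\Ber(\mu_1)$ and the point mass at $\mu_1$. For large $n$ these two laws are harmless, since mixing in their GRO e-variables gives them bounded regret. The asymptotically least favourable laws are instead supported on the three points $\{0,a,1\}$. Their mass at $0$ is of order $1/\log n$ under the sequential null and $n^{-1/2}$ under the i.i.d.\ null. Under these laws it is best to stake almost everything, and the difficulty lies in learning how much to hold back against a rare zero.

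\section{Discussion}

Theorem~\ref{thm:main} answers the question about mixtures in two parts. For one-sided and two-sided alternatives, a mixture of constant bets is exactly optimal, and the link between REGROW and minimax redundancy noted by \citet{grunwald2024} holds without a parametric model. For an alternative with a given mean, the regret is smaller than the universal-portfolio bound, and it depends on whether independence is part of the null.

Some questions remain. In (a) our REGROW e-variables are optimal up to $o(1)$, and we do not identify an exact optimiser for fixed $n\ge2$. The constant $\Lambda$ is given by a concave maximisation and not in closed form. Finally, the constructions use the horizon $n$, so they do not settle the corresponding problem for e-processes.

\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\appendix

\noindent Throughout, $L=\log n$ and $Y_i=X_i-\mu_1$. The letter $C$ denotes constants that may change from line to line. They depend only on $\mu_0$, $\mu_1$ and any subscripts shown.

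\section{Reduction to Bernoulli alternatives}

For $P$ with mean $\mu_0$, let $s_P=\Var_P(X)/(\mu_0(1-\mu_0))\in[0,1]$. Then $Z_\theta P$ is a probability measure, and
\begin{equation}\label{eq:mean}
\E_{Z_\theta P}[X]=\mu_0+(\theta-\mu_0)s_P.
\end{equation}
The first lemma is a form of the duality of \citet{honda2010}; we include the short proof.

\begin{lemma}\label{lem:proj}
For every $Q$, a maximiser $\theta_Q$ exists, and $Q=Z_{\theta_Q}P$ for some $P$ with mean $\mu_0$. If $\E_Q[X]\neq\mu_0$, then $\E_Q[X]$ lies between $\mu_0$ and $\theta_Q$. Every e-variable $E$ for $\{P^n\}$ satisfies $\E_{Q^n}[\log E]\le n\,\GRO(Q)$, with equality for $W_{\theta_Q}$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto\E_Q[\log Z_\theta]$ is upper semicontinuous and vanishes at $\mu_0$. So it has a maximiser $\theta$, and $Z_\theta>0$ holds $Q$-almost surely. For $j\in\{0,1\}$, optimality gives $h^{-1}\E_Q[\log(1+h(Z_j/Z_\theta-1))]\le0$. Letting $h\downarrow0$, monotone convergence yields $u_j:=\E_Q[Z_j/Z_\theta]\le1$. Set
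\[
P=Z_\theta^{-1}Q+\mu_0(1-u_1)\delta_1+(1-\mu_0)(1-u_0)\delta_0,
\]
where $\delta_x$ is the Dirac mass at $x$. Then $\int Z_0\dd P=\int Z_1\dd P=1$, so $P$ is a probability measure with mean $\mu_0$. Since $Z_\theta P\ge Q$ and both have mass one, they are equal. The second claim follows from \eqref{eq:mean}. The third follows from $\E_{Q^n}[E/W_\theta]\le\E_{P^n}[E]\le1$ and Jensen's inequality.
\end{proof}

The next lemma is an expected-regret counterpart of the pathwise reduction of \citet{cover1996}. Bounding a loss of growth by a relative entropy goes back to \citet{barron1988}.

\begin{lemma}\label{lem:dp}
For every $Q$ and every prior $\nu$, we have $r_n(W_\nu,Q)\le\KL(B_{\theta_Q}\|B_\nu)$.
\end{lemma}

\begin{proof}
Take $P$ from Lemma~\ref{lem:proj}. The Markov kernel sending $j\in\{0,1\}$ to $Z_jP$ maps $\Ber(\theta)$ to $Z_\theta P$. Applied to each coordinate, it maps $B_{\theta_Q}$ to $Q^n=W_{\theta_Q}P^n$ and $B_\nu$ to $W_\nu P^n$. Since $r_n(W_\nu,Q)=\KL(W_{\theta_Q}P^n\|W_\nu P^n)$, the claim is the data-processing inequality.
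\end{proof}

\section{Mixtures of drifting bets}

In this section $Q$ has mean $\mu_1$ and variance $\sigma^2$, and $\ee=1-\theta_Q$ is positive. By Lemma~\ref{lem:proj}, $\ee\le1-\mu_1$. Define
\[
\eta=\frac{\ee Z_0(X)}{Z_{\theta_Q}(X)}\in[0,1],\qquad J=\Var_Q(\eta),\qquad \chi=-\E_Q[\eta(X-\mu_1)],
\]
and
\[
\kappa(\sigma)=1-\frac{b}{\max\{b,\ \mu_1-\sigma^2/(1-\mu_1)\}}\in[0,1).
\]
The function $\kappa$ is Lipschitz in $\sigma^2$, and $\max_{\sigma\ge0}\sigma\kappa(\sigma)=s\Gamma$.

\begin{lemma}\label{lem:mom}
We have $\E_Q[\eta]=\ee$, $\ s\ee\le\chi\le\ee$, and $J\le\ee\min\{1,\kappa(\sigma)+C\ee\}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_Q$ and $Q=Z_\theta P$. By \eqref{eq:mean}, $s_P=(\mu_1-\mu_0)/(\theta-\mu_0)$, so $s\le s_P\le s+C\ee$. Since $\eta Q=\ee Z_0P$, we get $\E_Q[\eta]=\ee$. By \eqref{eq:mean} again, $\chi=\ee(\mu_1-\mu_0+\mu_0s_P)\in[s\ee,\ee]$. Also $J\le\E_Q[\eta^2]=\ee-\E_Q[\eta(1-\eta)]\le\ee$.

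Let $a'=\mu_1-\sigma^2/(1-\mu_1)$. Direct computation gives
\[
\eta(1-\eta)=\ee\theta\frac{Z_0Z_1}{Z_\theta^2},\qquad
\E_Q\Big[\frac{Z_0Z_1}{Z_\theta}\Big]=\E_P[Z_0Z_1]=1-s_P,\qquad
\E_Q[Z_0Z_1]=\frac{a'(1-s)}{\mu_0}.
\]
By the Cauchy--Schwarz inequality,
\[
\E_Q[\eta(1-\eta)]\ge\ee\theta\,\frac{(1-s_P)^2}{(1-s)^2}\,\frac b{\max\{a',b\}}\ge\ee(1-C\ee)(1-\kappa(\sigma)).\qedhere
\]
\end{proof}

We now pass to log-odds, setting $\theta(\lambda)=1/(1+e^\lambda)$ and $\lambda_Q=\log(\ee/(1-\ee))$. Given an integer $0\le k<n$, a number $c\ge0$ and a positive weight function $w$, define
\begin{equation}\label{eq:M}
M=\int_\R\ \prod_{i=k+1}^nZ_{\theta(\lambda+cD_{i-1})}(X_i)\,w(\lambda)\dd\lambda,\qquad D_i=\sum_{k<j\le i}\frac{Y_j}j.
\end{equation}
The drift $cD_{i-1}$ acts as a control variate: it lowers the stake when past observations have exceeded their known mean. In the next lemma, $w$ may depend on the data and on independent randomisation. We write $\eta_j$ for $\eta$ evaluated at $X_j$.

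\begin{lemma}\label{lem:drift}
Let $\tau>0$, and suppose that $c$, $\tau$ and $n\ee\tau^2$ are at most $K$. Put
\[
V=\tau N+\tau^2\sum_{k<j\le n}(\eta_j-\ee)-cD_n,\qquad H=\sum_{k<j\le n}\frac1j,\qquad\beta=(n-k)\tau^2J.
\]
Under $Q^n$, the variable $V$ is centred, and $\E[\exp(A|V|/(\tau+c/\sqrt{k+1}))]\le C_{A,K}$ for every $A>0$. If $\log w(\lambda_Q+V)$ is integrable, then
\begin{align*}
(n-k)\GRO(Q)-\E[\log M]\le{}&-\E[\log w(\lambda_Q+V)]-\tfrac12\log(2\pi e\tau^2)\\
&-\big(cs\ee-\tfrac12c^2\sigma^2J\big)H+\tfrac12\beta(\beta-1)+C_K(\ee+\tau).
\end{align*}
\end{lemma}

\begin{proof}
Let $\ell(\lambda,x)=\log Z_{\theta(\lambda)}(x)$, and for $k<i\le n$ let
\[
v_i=V+cD_{i-1}=\tau N+\tau^2\sum_{j>k}(\eta_j-\ee)-c\sum_{j\ge i}\frac{Y_j}j.
\]
Given the data, $\lambda_Q+V$ is Gaussian with variance $\tau^2$. Writing \eqref{eq:M} as an expectation under this Gaussian law and applying Jensen's inequality, we get
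\begin{equation}\label{eq:jensen}
\E[\log M]\ge\sum_{i>k}\E[\ell(\lambda_Q+v_i,X_i)]+\E[\log w(\lambda_Q+V)]+\tfrac12\log(2\pi e\tau^2).
\end{equation}

Split $v_i=v_i'+v_i''$ with $v_i''=\tau^2(\eta_i-\ee)-cY_i/i$. Then $v_i'$ is centred and independent of $X_i$. With $d_i=\tau+c/\sqrt i\le2K$, we have $|v_i''|\le\tau^2+c/i\le C_Kd_i$. Moreover,
\begin{equation}\label{eq:expmom}
\E[e^{A|v_i'|/d_i}]\le C_{A,K}\qquad\text{for every }A>0.
\end{equation}
By H\"older's inequality it suffices to check this for each of the three terms of $v_i'$. The Gaussian term is immediate. For the second, use $\log\E[e^{u(\eta-\ee)}]\le\ee(e^u-1-u)$ with $u$ a constant multiple of $\tau$, together with $n\ee\tau^2\le K$. For the third, use Hoeffding's lemma and $\sum_{j>i}j^{-2}\le1/i$. Taking $i=k+1$ proves the claims about $V$.

Let $\psi_p(v)=\log(1-p+pe^v)$. Then $\ell(\lambda_Q+v,X_i)-\ell(\lambda_Q,X_i)=\psi_{\eta_i}(v)-\psi_\ee(v)$, and $|\psi_p'''(v)|\le pe^{|v|}$. Taylor's formula gives
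\[
\ell(\lambda_Q+v_i,X_i)-\ell(\lambda_Q,X_i)\ge(\eta_i-\ee)v_i-\tfrac12\Delta_iv_i^2-(\eta_i+\ee)|v_i|^3e^{|v_i|},
\]
where $\Delta_i=\ee(1-\ee)-\eta_i(1-\eta_i)$ satisfies $\E[\Delta_i]=J$ and $\E|\Delta_i|\le2\ee$. Using the splitting of $v_i$ and \eqref{eq:expmom},
\begin{align*}
\E[(\eta_i-\ee)v_i]&=\tau^2J+c\chi/i,\\
\E[\Delta_iv_i^2]&\le J\,\E[v_i^2]+C_K\ee(\tau^4+i^{-2}),\\
\E[(\eta_i+\ee)|v_i|^3e^{|v_i|}]&\le C_K\ee(\tau^3+i^{-3/2}).
\end{align*}
The error terms sum over $i$ to at most $C_K\ee(1+n\tau^3)\le C_K(\ee+\tau)$. Finally,
\[
\E[v_i^2]=\tau^2+(n-k)\tau^4J+c^2\sigma^2\sum_{j\ge i}j^{-2}+2c\tau^2\chi\sum_{j\ge i}j^{-1},
\]
and exchanging the order of summation gives $J\sum_{i>k}\E[v_i^2]\le\beta+\beta^2+c^2\sigma^2JH+C_K\ee$. Substituting these bounds and $\chi\ge s\ee$ in \eqref{eq:jensen} proves the lemma.
\end{proof}

\section{A Gaussian limit problem}

\begin{lemma}\label{lem:gauss}
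The supremum in \eqref{eq:Lambda} is attained, and $1/2<\Lambda<1.07$. For all $T,\omega>0$ there are a constant $K$ and a continuous function $g>0$ on $[0,\infty)\times\R$ such that
\begin{enumerate}[(i)]
\item $g(t,z)\le Ke^{-t-z^2}$ and $|\log g(t,z)|\le K(1+t^2+z^2)$;
\item $\int_0^\infty t^{-1/2}\,\E[g(t,N+u-t)]\dd t\le1$ for every $u\in\R$;
\item $\E[\log g(t,N)]\ge-\log(\sqrt{2\pi e}\,\Lambda)-\omega$ for every $t\in[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(\rho)$ denote the integral in \eqref{eq:Lambda}. It is defined for all finite measures $\rho$ and is homogeneous of degree one. If $\rho$ has mass at most one, Jensen's inequality gives $G_\rho\le\varphi*\varphi*\rho$. The right-hand side is at most $(4\pi)^{-1/2}$ and has integral at most one. Hence $F(\rho)\le2(4\pi)^{-1/4}<1.07$, and the range $t>S$ contributes at most $S^{-1/2}$ to $F(\rho)$. On the other hand, $F(\delta_0)=(2\pi e)^{-1/2}\int_0^\infty t^{-1/2}e^{-t^2/2}\dd t>1/2$.

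Sub-probability measures are vaguely compact, and vague convergence implies pointwise convergence of $\varphi*\rho\le1$. Two applications of the reverse Fatou lemma, with the tail bound above, show that $F$ is upper semicontinuous. So a maximiser $\rho$ exists, and by homogeneity it has mass one.

Write $f=\varphi*\rho$ and $G=G_\rho$. For $h>0$ we have $F(\rho+h\delta_u)\le(1+h)\Lambda$, and
\[
G_{\rho+h\delta_u}(t)\ge G(t)\Big(1+\E\Big[\log\Big(1+h\frac{\varphi(t+N-u)}{f(t+N)}\Big)\Big]\Big).
\]
Integrating and letting $h\downarrow0$, monotone convergence gives
\[
\int_0^\infty t^{-1/2}G(t)\,\E\Big[\frac{\varphi(t+N-u)}{f(t+N)}\Big]\dd t\le\Lambda.
\]
This is (ii) for $g_0(t,z)=G(t)\varphi(z)/(\Lambda f(t+z))$. Also $\E[\log g_0(t,N)]=-\log(\sqrt{2\pi e}\,\Lambda)$ for all $t$. Since $|\log f(y)|\le C(1+y^2)$, the function $\log g_0$ is continuous and has at most quadratic growth.

Take $g=\min\{g_0,K'e^{-t-z^2}\}$, which satisfies (i) and (ii). As $K'\to\infty$, the continuous functions $t\mapsto\E[\log g(t,N)]$ increase to $-\log(\sqrt{2\pi e}\,\Lambda)$. By Dini's theorem the convergence is uniform on $[0,T]$, which gives (iii).
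\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The GROW statements}

For every prior $\nu$, the function $\log W_\nu$ is concave in each observation. Replacing the observations one at a time by Bernoulli variables with the same mean shows that
\begin{equation}\label{eq:concave}
\E_{Q^n}[\log W_\nu]\ge\E_{B_m}[\log W_\nu],\qquad m=\E_Q[X].
\end{equation}
Every null contains $B_{\mu_0}$, so every e-variable satisfies $\E_{B_\nu}[\log E]\le\KL(B_\nu\|B_{\mu_0})$. The right-hand side is weakly continuous in $\nu$. Hence $\GROW_n\le\KL(B_\nu\|B_{\mu_0})$ whenever $\nu$ is supported on the closure of $\{\theta\mid\Ber(\theta)\in\calQ\}$.

In (a) and (b), take $\nu=\delta_{\mu_1}$. By \eqref{eq:concave} and $m\ge\mu_1$, the e-variable $W_{\mu_1}$ attains the bound $n\,\kl(\mu_1,\mu_0)$.

In (c), $\nu^\circ$ exists by compactness, and $W_{\nu^\circ}=B_{\nu^\circ}/B_{\mu_0}$ on $\{0,1\}^n$. The Pythagorean inequality for projections on a convex set \citep{csiszar1975} states that $\E_{B_m}[\log(B_{\nu^\circ}/B_{\mu_0})]\ge\KL(B_{\nu^\circ}\|B_{\mu_0})$ for all $m\in\Theta$. With \eqref{eq:concave}, this shows that $W_{\nu^\circ}$ attains the bound.

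\subsection{REGROW in (b) and (c)}

Let $\nu$ be a capacity prior on $\Theta$. Then $W_\nu$ is an e-variable for both versions of the null. For $Q\in\calQ$ we have $\theta_Q\in\Theta$ by Lemma~\ref{lem:proj}. So Lemma~\ref{lem:dp} and \eqref{eq:cap} give $r_n(W_\nu,Q)\le C_n(\Theta)$.

Conversely, for any e-variable $E$, the measure $EB_{\mu_0}$ has mass at most one, and $r_n(E,\Ber(\theta))=\KL(B_\theta\|EB_{\mu_0})$. This is lower semicontinuous in $\theta$, and $\Ber(\theta)\in\calQ$ for a dense set of $\theta\in\Theta$. Hence the worst-case regret of $E$ is at least $\sup_{\theta\in\Theta}\KL(B_\theta\|EB_{\mu_0})\ge C_n(\Theta)$.

It remains to derive \eqref{eq:jeff}. This expansion of the capacity is due to \citet{clarke1994} for finite unions of compact intervals in $(0,1)$, and to \citet{xie1997} for $[0,1]$. To cover our sets, apply the former result to $\Theta_h=\Theta\cap[h,1-h]$ for small $h>0$. Mixing the minimisers in \eqref{eq:cap} shows that $e^{C_n}$ is subadditive, so
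\[
e^{C_n(\Theta_h)}\le e^{C_n(\Theta)}\le e^{C_n(\Theta_h)}+2e^{C_n([0,h])}.
\]
Choosing $B$ proportional to $\max_{\theta\le h}B_\theta$ \citep{shtarkov1987} and using Stirling's formula gives $e^{C_n([0,h])}\le2+C\sum_{1\le j\le nh}j^{-1/2}\le2+C\sqrt{nh}$. Now let $n\to\infty$ and then $h\to0$.

\subsection{REGROW in (a): upper bounds}

We divide $\calQ$ into three ranges of $\ee=1-\theta_Q$ and use one e-variable for each. Fix $\omega\in(0,1/2)$, and let
\[
\Gamma_\omega=s^{-1}\max_{0\le\sigma\le1}(\kappa(\sigma)+\omega)\sqrt{\sigma^2+\omega^2},
\]
so that $\Gamma_\omega\to\Gamma$ as $\omega\to0$. Terms $o(1)$ are uniform over the range considered, for fixed $\omega$ and a fixed $T\ge1$.

For $\ee\le\sqrt L/n$, under either null, we use $W_{1-1/n}$. By Lemma~\ref{lem:dp},
\begin{equation}\label{eq:tiny}
r_n(W_{1-1/n},Q)\le n\,\kl(\ee,1/n)\le\sqrt L\log L+2=o(L).
\end{equation}

\paragraph{Sequential null, $\ee\ge T/L$.} Let $E''$ be \eqref{eq:M} with $k=0$, $c=s$ and $w(\lambda)=\frac14e^{-|\lambda+\log L|/2}$. It is a mixture of betting strategies, hence an e-variable. Apply Lemma~\ref{lem:drift} with $\tau^2=1/(n\ee)$. Here $\beta\le1$, $\sigma^2J\le\ee$, $H\ge L$ and $|\lambda_Q-\log\ee|\le C$, so
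\begin{equation}\label{eq:crudeseq}
r_n(E'',Q)\le\tfrac12\log(n/L)+\log(\ee L)-\tfrac12s^2\ee L+C.
\end{equation}

\paragraph{Sequential null, $\sqrt L/n\le\ee\le T/L$.} Let $k=\lfloor\sqrt L\rfloor$, and bet $\theta=1-1/L$ in the first $k$ rounds. By Lemma~\ref{lem:dp}, these rounds add at most $k\,\kl(\ee,1/L)=o(1)$ to the regret. From them, compute
\[
\hat\sigma^2=\frac1k\sum_{i\le k}Y_i^2,\qquad\hat\kappa=\kappa(\hat\sigma)+\omega,\qquad\hat\varsigma^2=\hat\sigma^2+\omega^2,\qquad c=\frac s{\hat\kappa\hat\varsigma^2},\qquad\gamma=\frac{cs}2.
\]
Continue with \eqref{eq:M}, using the probability density $w(\lambda)=\sqrt{\gamma L/\pi}\,\exp(\lambda/2-\gamma Le^\lambda)$. The total wealth $E'$ is an e-variable for $\calP^\seq$, because $c$ and $w$ depend only on the first $k$ observations.

Condition on those observations, and apply Lemma~\ref{lem:drift} with $\tau^{-2}=n\ee\hat\kappa$ and $K=\omega^{-3}$. Both $\tau$ and $c/\sqrt{k+1}$ tend to zero, so $\E[e^V]=1+o(1)$. Therefore
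\[
-\E[\log w(\lambda_Q+V)]=-\tfrac12\log(\gamma L\ee/\pi)+\gamma L\ee+o(1).
\]
Also $\ee H=\ee L+o(1)$. The conditional regret of the last $n-k$ rounds is thus at most
\[
\frac12\log\frac n{eL}+\log\frac{\hat\kappa\hat\varsigma}s+\gamma L\ee\Big(\frac{\sigma^2J}{\ee\hat\kappa\hat\varsigma^2}-1\Big)+\frac{\beta(\beta-1)}2+o(1),\qquad\text{where }0\le\beta\le\frac J{\ee\hat\kappa}.
\]
The second term is at most $\log\Gamma_\omega$. The third and fourth are bounded by $C_{\omega,T}$, and they are non-positive on the event $\{J\le\ee\hat\kappa,\ \sigma\le\hat\varsigma\}$. By Lemma~\ref{lem:mom} and Chebyshev's inequality for $\hat\sigma^2$, this event has probability $1-o(1)$. Hence
\begin{equation}\label{eq:fineseq}
r_n(E',Q)\le\tfrac12\log\frac n{eL}+\log\Gamma_\omega+o(1).
\end{equation}

Now take $E=(1-2\omega)E'+\omega E''+\omega W_{1-1/n}$. Its regret is at most that of any component plus the logarithm of the inverse weight. Choose $T$ so large that, for $\ee\ge T/L$, the bound \eqref{eq:crudeseq} plus $\log(1/\omega)$ is below $\frac12\log(n/(eL))+\log\Gamma$. With \eqref{eq:tiny} and \eqref{eq:fineseq}, this gives
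\[
R_n^\seq\le\tfrac12\log\frac n{eL}+\log\Gamma_\omega-\log(1-2\omega)+o(1).
\]
Letting $\omega\to0$ proves the upper bound in \eqref{eq:seq}.

\paragraph{I.i.d.\ null, $\ee\ge T/\sqrt n$.} Let $U=n^{-1/2}\sum_iY_i$ and $M=\sqrt n\,e^{-U^2}\int_0^1W_\theta\dd\theta$. For $P$ with mean $\mu_0$,
\[
\E_{P^n}[M]=\sqrt n\int_0^1\E_{(Z_\theta P)^n}[e^{-U^2}]\dd\theta.
\]
By \eqref{eq:mean}, $U$ has mean $u=\sqrt n\,(s_P(\theta-\mu_0)-(\mu_1-\mu_0))$ under $(Z_\theta P)^n$. Hoeffding's inequality, applied to the event $|U-u|\ge|u|/2$, bounds the integrand by $3e^{-u^2/4}$. If $s_P\ge(\mu_1-\mu_0)/2$, changing variables from $\theta$ to $u$ gives $\E_{P^n}[M]\le C$. Otherwise $|u|\ge\sqrt n(\mu_1-\mu_0)/2$ for all $\theta$, and again $\E_{P^n}[M]\le C$. So $E''=M/C$ is an e-variable for $\calP^\iid$.

It has the form \eqref{eq:M} with $k=c=0$ and $w(\lambda)=C^{-1}\sqrt n\,e^{-U^2}e^\lambda/(1+e^\lambda)^2$. The function $\log w$ is $1$-Lipschitz in $\lambda$, and $\E_{Q^n}[U^2]\le1/4$. Lemma~\ref{lem:drift} with $\tau^2=1/(n\ee)$ gives
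\begin{equation}\label{eq:crudeiid}
r_n(E'',Q)\le\tfrac12\log(1/\ee)+C\le\tfrac14L-\tfrac12\log T+C.
\end{equation}

\paragraph{I.i.d.\ null, $\sqrt L/n\le\ee\le T/\sqrt n$.} Take $g$ from Lemma~\ref{lem:gauss}, with $T/\omega$ in place of $T$. Let $N'$ be a further independent standard normal variable, and set
\[
\hat\varsigma^2=\omega^2+\frac1n\sum_iY_i^2\in[\omega^2,4],\qquad\zeta=\frac{U+\omega N'}{\hat\varsigma},\qquad t(\lambda)=\frac{s\sqrt n\,e^\lambda}{\hat\varsigma}.
\]
Let $M$ be \eqref{eq:M} with $k=c=0$ and $w(\lambda)=\sqrt{t(\lambda)}\,g(t(\lambda),\zeta)$.

We first show that $m_n:=\sup_{P^n\in\calP^\iid}\E[M]$ satisfies $\limsup m_n\le1$. Take any sequence $P_n$ of laws with mean $\mu_0$. Pass to a subsequence along which
\[
u_n:=\sqrt n(1-\mu_0)(s_{P_n}-s)\to u\in[-\infty,\infty],\qquad\omega^2+\Var_{Z_1P_n}(X)\to\varsigma^2.
\]
Substituting $y=\sqrt n\,e^\lambda$ and writing $\theta=1/(1+y/\sqrt n)$, we have
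\[
\E_{P_n^n}[M]=\int_0^\infty\E_{(Z_\theta P_n)^n}\Big[\sqrt{\frac s{y\hat\varsigma}}\;g\Big(\frac{sy}{\hat\varsigma},\zeta\Big)\Big]\dd y.
\]
By property (i), the integrand is at most a constant times $y^{-1/2}e^{-sy/2}$, so we may take the limit for each fixed $y$. Under $(Z_\theta P_n)^n$, the variable $U$ has variance at most $1/4$ and mean $u_n-\sqrt n(1-\theta)s_{P_n}$, and $\sqrt n(1-\theta)\to y$.

If $u$ is infinite, then $|\zeta|\to\infty$ in probability and the limit is zero. If $u$ is finite, then $s_{P_n}\to s$, and $Z_\theta P_n$ is within total variation distance $1-\theta$ of $Z_1P_n$. So $\hat\varsigma\to\varsigma$ in probability. By the central limit theorem for bounded triangular arrays, $\zeta$ converges in law to $N+(u-sy)/\varsigma$. With $t=sy/\varsigma$, the limit of $\E_{P_n^n}[M]$ is $\int_0^\infty t^{-1/2}\E[g(t,N+u/\varsigma-t)]\dd t$, which is at most one by (ii).

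Thus $E'=\E[M\mid X_1,\dots,X_n]/\max\{1,m_n\}$ is a non-randomised e-variable for $\calP^\iid$. By Jensen's inequality, $\E[\log E']\ge\E[\log M]-o(1)$ under every alternative.

To bound the regret uniformly, take any sequence $Q_n$ in the present range. Pass to a subsequence along which the variances converge to some $\sigma^2$ and $s\sqrt n\,\ee/\varsigma\to t_0\in[0,T/\omega]$, where now $\varsigma^2=\sigma^2+\omega^2$. Apply Lemma~\ref{lem:drift} with $\tau^{-2}=n\ee(\kappa(\sigma)+\omega)$. Then $\tau\to0$, and eventually $\beta\le1$ by Lemma~\ref{lem:mom}. The pair $(t(\lambda_Q+V),\zeta)$ converges in law to $(t_0,N)$ and has bounded fourth moments. By (i) and (iii),
\[
\E[\log w(\lambda_Q+V)]\ge\tfrac12\log\frac{s\sqrt n\,\ee}{\varsigma}-\log(\sqrt{2\pi e}\,\Lambda)-\omega-o(1).
\]
Lemma~\ref{lem:drift} now gives
\begin{equation}\label{eq:fineiid}
r_n(E',Q_n)\le\tfrac14L+\tfrac12\log\frac{\varsigma(\kappa(\sigma)+\omega)}s+\log\Lambda+\omega+o(1)\le\tfrac14L+\tfrac12\log\Gamma_\omega+\log\Lambda+\omega+o(1).
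\end{equation}

As before, take $E=(1-2\omega)E'+\omega E''+\omega W_{1-1/n}$. Choose $T$ so large that \eqref{eq:crudeiid} plus $\log(1/\omega)$ is below $\frac14L+\frac12\log\Gamma+\log\Lambda$. Combining \eqref{eq:tiny}, \eqref{eq:crudeiid} and \eqref{eq:fineiid}, and letting $\omega\to0$, proves the upper bound in \eqref{eq:iid}.

\subsection{REGROW in (a): lower bounds}

\paragraph{A three-point family.} Let $Q_0$ be the law on $\{a,1\}$ with mean $\mu_1$. Its variance is $\sigma^2=(1-\mu_1)(\mu_1-a)$. For small $|u|$, define
\[
P_u(x)=\frac{Q_0(x)}{Z_1(x)}\Big(1+u\,\frac{x-\mu_1}\sigma\Big)\quad\text{for }x\in\{a,1\},\qquad P_u(0)=1-P_u(a)-P_u(1).
\]
Under $Q_0$ we have $1/X=(1+a-X)/a$, which gives $P_0(0)=(1-\mu_0)(1-b/a)>0$. So $P_u$ is a probability measure charging all three points, and its mean is $\mu_0$. The law $Z_1P_u$ has mean $\mu_1+u\sigma$, so $s_{P_u}=s+u\sigma/(1-\mu_0)$ by \eqref{eq:mean}.

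For small $u\ge0$, let
\[
\ee(u)=u\sigma/s_{P_u},\qquad Q_u=Z_{1-\ee(u)}P_u,\qquad q(u)=Q_u(0)=\frac{\ee(u)P_u(0)}{1-\mu_0}.
\]
By \eqref{eq:mean}, $Q_u\in\calQ$, and $\GRO(Q_u)\ge\E_{Q_u}[\log(Q_u/P_u)]$. The function $q$ is smooth, with $q(0)=0$ and $q'(0)=\Gamma$.

The family $P_u$ is affine in $u$. Let $\dot P$ be its derivative and $\xi_u=\dot P/P_u$, which is uniformly bounded. The signed measure $\dot P$ integrates affine functions to zero, and $\xi_0=(x-\mu_1)/\sigma$ on $\{a,1\}$. Hence
\begin{equation}\label{eq:score}
\frac{P_{u'}}{P_u}=1+(u'-u)\xi_u,\qquad\E_{Q_u}[\xi_u]=0,\qquad\E_{Q_u}[\xi_u^2]\to1\quad\text{as }u\to0.
\end{equation}

\paragraph{A Bayes bound.} Fix $T>1$, and let $h=h_n\to0$ with $nh\to\infty$. Draw $t$ from a positive continuous density $p$ on $[1/T,T]$, and then draw the data from $Q_{ht}^n$. Let $E$ be an e-variable, and let $\mathbb P$ be a measure of full support on $\{0,a,1\}^n$ with $\int E\dd\mathbb P\le1$. Since $E\mathbb P$ has mass at most one,
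\begin{equation}\label{eq:bayes}
\sup_{Q\in\calQ}r_n(E,Q)\ge\E\Big[\log\frac{Q_{ht}^n}{E\mathbb P}\Big]+\E\Big[\log\frac{\mathbb P}{P_{ht}^n}\Big]\ge I+\E\Big[\log\frac{\mathbb P}{P_{ht}^n}\Big],
\end{equation}
where $I$ is the mutual information between $t$ and the data.

Let $\hat q_i$ be the frequency of zeros among the first $i$ observations, and write $q=q(ht)$. Given $t$, the variable $n(\hat q_n-q)^2/q$ has mean at most one and second moment at most $3+1/(nq)$. Also $\hat q_n/q\to1$ in probability, uniformly in $t$. Therefore
\[
\E\big[(\sqrt{\hat q_n}-\sqrt q)^2\big]=\E\Big[\frac{(\hat q_n-q)^2}{q(1+\sqrt{\hat q_n/q})^2}\Big]\le\frac{1+o(1)}{4n}.
\]
Since Gaussian laws maximise entropy for a given second moment, the differential entropy of $\sqrt q$ given the data is at most $\frac12\log(2\pi e/(4n))+o(1)$. The map $t\mapsto\sqrt{q(ht)}$ has derivative $(\frac12+o(1))\sqrt{\Gamma h/t}$. It follows that
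\[
I\ge\tfrac12\log\frac{nh\Gamma}{2\pi e}-\E\big[\log(\sqrt t\,p(t))\big]-o(1).
\]
Suppose that the last term of \eqref{eq:bayes} is at least $\E[\Psi(t)]-o(1)$ for a continuous function $\Psi$. Choosing $p(t)$ proportional to $t^{-1/2}e^{\Psi(t)}$ then gives
\begin{equation}\label{eq:lower}
R_n\ge\tfrac12\log\frac{nh\Gamma}{2\pi e}+\log\int_{1/T}^Tt^{-1/2}e^{\Psi(t)}\dd t-o(1).
\end{equation}

\paragraph{Sequential null.} Take $h=1/L$. Set $\hat u_1=0$ and $\hat u_{i+1}=q^{-1}(\min\{\hat q_i,q(hT)\})$. Let $\mathbb P$ be the law under which $X_i$ has conditional distribution $P_{\hat u_i}$ given the past. It belongs to $\calP^\seq$.

For $u=ht$, we have
\[
\E_{Q_u^n}[(\hat u_{i+1}-u)^2]\le(1+o(1))\frac{q(u)}{\Gamma^2i}=(1+o(1))\frac{ht}{\Gamma i},
\]
uniformly in $i$ and $t$. By \eqref{eq:score},
\[
\E_{Q_u^n}\Big[\log\frac{\mathbb P}{P_u^n}\Big]\ge-\frac{1+o(1)}2\sum_{i=1}^n\E_{Q_u^n}[(\hat u_i-u)^2]\ge-\frac t{2\Gamma}-o(1).
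\]
So \eqref{eq:lower} holds with $\Psi(t)=-t/(2\Gamma)$. As $T\to\infty$, the integral there tends to $\sqrt{2\pi\Gamma}$. This proves the lower bound in \eqref{eq:seq}.

\paragraph{I.i.d.\ null.} Take $h=n^{-1/2}$. Let $\rho$ attain the supremum in \eqref{eq:Lambda}, and let $\rho_T$ be its restriction to $[-T,T]$, which is non-zero for large $T$. Put $\mathbb P=\int P_{hy}^n\dd\rho_T(y)$. Then $\int E\dd\mathbb P\le1$ for every e-variable for $\calP^\iid$.

Let $N_n=h\sum_i\xi_{ht}(X_i)$. By \eqref{eq:score}, under $Q_{ht}^n$ this variable has bounded second moment and converges in law to $N$. Moreover,
\[
\log\frac{P_{hy}^n}{P_{ht}^n}=(y-t)N_n-\tfrac12(y-t)^2+\mathrm{err}_n(y),\qquad\E\Big[\sup_{|y|\le T}|\mathrm{err}_n(y)|\Big]\to0,
\]
uniformly in $t\in[1/T,T]$. The function
\[
z\mapsto\log\int e^{(y-t)z-(y-t)^2/2}\dd\rho_T(y)=\log\frac{(\varphi*\rho_T)(t+z)}{\varphi(z)}
\]
is $2T$-Lipschitz. Hence $\E_{Q_{ht}^n}[\log(\mathbb P/P_{ht}^n)]$ converges, boundedly in $t$, to $\Psi(t)=\log(\sqrt{2\pi e}\,G_{\rho_T}(t))$. Now \eqref{eq:lower} gives
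\[
R_n^\iid\ge\tfrac14L+\tfrac12\log\Gamma+\log\int_{1/T}^Tt^{-1/2}G_{\rho_T}(t)\dd t-o(1).
\]
By monotone convergence, the integral tends to $\Lambda$ as $T\to\infty$. This proves the lower bound in \eqref{eq:iid} and completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
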